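\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$\ell_2/\ell_1$-optimization thresholds under heavy tails:\\ an explicit shift and a sharp tail criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic \cite{Sto09,Sto13} determined, to leading order, how many Gaussian equations $\ell_2/\ell_1$-optimization needs to recover a block-sparse vector of length $N$. For Gaussian matrices the passage from failure to success is now known to follow a normal profile in a window of width $\sqrt N$. We determine what heavy tails do to this window. For i.i.d.\ entries with a smooth law and slightly more than two moments, the threshold moves by an explicit positive amount that depends on the block length and on the law. If the tail index $\gamma$ lies in $(2,3)$, the shift is asymptotic to an explicit multiple of $N^{2-\gamma/2}$, far outside the Gaussian window. At $\gamma=3$ the normal profile survives, translated by a multiple of $\sqrt N$. Within this class of laws, the recovery probability has the Gaussian limit throughout the window if and only if the entries satisfy $u^3P(|a|>u)\to0$. Block length one gives the same results for $\ell_1$-optimization.
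\end{abstract}

\noindent\textbf{Index Terms: linear systems of equations; $\ell_2/\ell_1$-optimization; compressed sensing; heavy tails.}

\section{Introduction}

A basic task in compressed sensing is to recover a sparse vector $x\in\R^N$ from
\begin{equation}\label{eq:system}
Ax=y,
\end{equation}
where $A$ has $M<N$ rows. By \cite{CRT,Don}, minimizing the $\ell_1$ norm over the solutions of (\ref{eq:system}) succeeds for suitable random $A$, and it does so even when both $M$ and the sparsity are proportional to $N$. We work in this linear regime.

Donoho and Tanner \cite{DT} observed that many non-Gaussian matrices behave like Gaussian ones. Failure turns into success near the same value of $M$, over a band of about $\sqrt N$ equations. We ask how heavy the tails of the entries can be before this stops being true, and where the transition goes when it does.

\section{Block-sparse signals and the $\ell_2/\ell_1$ program}

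Fix a block length $d\ge1$ and $\beta\in(0,1)$. Let $N=dn$ and split vectors $w\in\R^N$ into blocks $w_1,\dots,w_n\in\R^d$. The index $b$ will refer to blocks and the index $j$ to coordinates. The unknown $x$ is deterministic and has exactly $k=\lfloor\beta n\rfloor$ nonzero blocks. The program studied in \cite{SPH,Sto09,Sto13} is
\begin{equation}\label{eq:l2l1}
\min\ \sum_{b=1}^n\|w_b\|\qquad\text{subject to}\qquad Aw=Ax,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We say that it \emph{succeeds} if $x$ is its only solution, and that it \emph{fails} if $x$ is not a solution.

Let $\chi_d$ be a chi variable with $d$ degrees of freedom, and set
\begin{equation}\label{eq:psi}
\psi=\min_{\lambda\ge0}\big\{\beta(d+\lambda^2)+(1-\beta)E(\chi_d-\lambda)_+^2\big\},\qquad \delta_*=n\psi .
\end{equation}
From now on $\lambda$ is the minimizer. It is positive, and $\psi<d$. The main theorem of \cite{Sto13}, whose success half comes from \cite{Sto09}, says that the weak threshold for Gaussian $A$ is $M=\delta_*+o(N)$. Its incomplete gamma formulas are (\ref{eq:psi}) and the equation for $\lambda$, written out.

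Later work went in two directions. For Gaussian matrices, Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} reduced the uncertainty to $O(\sqrt N)$ for general convex programs. Goldstein, Nourdin and Peccati \cite{GNP} proved that the profile inside this window is normal; see also \cite{Kab}. For other matrices, the leading term was shown to be universal in \cite{BLM,OT,ASH}, and recently, for $\ell_1$-optimization with structured matrices, in \cite{Chen}. The closest of these results is that of Oymak and Tropp \cite{OT}. It covers (\ref{eq:l2l1}) for symmetric entries with more than four moments and locates the threshold up to $o(N)$.

Here the entries need only $2+\eps$ moments and need not be symmetric, although their law must be smooth. We find the correction to the threshold $\delta_*$, namely
\[
B_N=\delta_*N\,E\,\Psi(a/\sqrt{\delta_*}),
\]
where $a$ is an entry of $A$ and $\Psi$ is the explicit function (\ref{eq:Psi}). This yields a necessary and sufficient condition for the Gaussian window to be correct. The full statement is Theorem~\ref{thm:main}. To our knowledge both the shift and the criterion are new, also for $d=1$.

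There are analogues in spectral theory: the tail criterion of Lee and Yin \cite{LY} for edge universality, and the heavy-tail transition of Bao, Lee and Xu \cite{BLX} for the smallest singular value. From that area we borrow the separation of large and small entries and the reverse heat flow of \cite{EPRSY}. We also use Lindeberg's replacement method \cite{Cha,OT}. Applying Gordon's inequality to the dual problem in order to prove failure is the idea of \cite{Sto13}.

Section~\ref{sec:key} collects the known theorems that we use. Section~\ref{sec:main} contains the analysis and ends with the main theorem. Section~\ref{sec:disc} comments on the result and its limits.

\section{Key theorems}\label{sec:key}

Throughout, $g$ and $h$ are independent standard normal vectors, and $\Gamma$ is a matrix with i.i.d.\ standard normal entries. Let $\bar x$ be obtained from $x$ by normalizing each nonzero block, and put
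\[
f(w)=\ip{\bar x}{w}+\sum_{b:\,x_b=0}\|w_b\|,\qquad \cC=\{w:f(w)\le0\}.
\]
The function $f$ is the directional derivative at $x$ of the objective in (\ref{eq:l2l1}). This gives the null-space characterization.

\begin{theorem}[\cite{Sto09,Sto13}]\label{thm:null}
If $\cC\cap\ker A=\{0\}$, then (\ref{eq:l2l1}) succeeds. If $f(w)<0$ for some $w\in\ker A$, then it fails.
\end{theorem}

\begin{theorem}[\cite{Gor}]\label{thm:gordon}
Let $S_1\subset\R^N$ and $S_2\subset\R^m$ be compact sets of vectors of norm $r$, let $q$ be continuous, and let $g_0$ be an independent standard normal variable. For every real $u$,
\[
P\Big(\min_{w\in S_1}\max_{\nu\in S_2}\big[\tfrac1r\ip{\nu}{\Gamma w}+rg_0+q(w,\nu)\big]\ge u\Big)\ge
P\Big(\min_{w\in S_1}\max_{\nu\in S_2}\big[\ip gw+\ip h\nu+q(w,\nu)\big]\ge u\Big).
\]
The same holds with $\min_\nu\max_w$ on both sides.
\end{theorem}

For a closed convex cone $K$, let $\Pi_K$ be the projection onto $K$. Put $F_K=\|\Pi_Kg\|^2=\max_{w\in K}\{2\ip gw-\|w\|^2\}$ and $\delta(K)=EF_K$.

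\begin{theorem}[Steiner and Crofton formulas; see \cite{MT,ALMT}]\label{thm:crofton}
There is a probability vector $v_0(K),\dots,v_N(K)$ such that the law of $F_K$ is the mixture of the laws $\chi^2_i$ with weights $v_i(K)$. If $K$ is not a subspace, a uniformly random subspace of codimension $m$ meets $K\setminus\{0\}$ with probability $2(v_{m+1}(K)+v_{m+3}(K)+\cdots)$.
\end{theorem}

We also use Gaussian concentration and the Poincar\'e, Efron--Stein, Rosenthal, Berry--Esseen, Hanson--Wright and matrix Bernstein inequalities in their standard forms. For example, if $K\subset\cC$, strong concavity gives $\|\Pi_\cC g-\Pi_Kg\|^2\le F_\cC-F_K$. Since $\nabla F_K=2\Pi_Kg$, the Poincar\'e inequality then gives
\begin{equation}\label{eq:nested}
\Var(F_\cC-F_K)\le4\big(\delta(\cC)-\delta(K)\big).
\end{equation}

\section{Locating the weak threshold -- heavy-tailed $A$}\label{sec:main}

\noindent\textbf{Assumption A.} The entries of $A$ are independent copies of a variable $a$, whose law does not depend on $n$, with $Ea=0$, $Ea^2=1$ and
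\[
\gamma:=\sup\{p\le3:E|a|^p<\infty\}>2 .
\]
In addition, one of the following holds:
\begin{enumerate}
\item[(i)] $a$ has a smooth density $\varphi$ with $|\varphi^{(i)}|\le C_i\varphi$ for every $i$;
\item[(ii)] $a$ is the sum of a nondegenerate Gaussian variable and an independent variable.
\end{enumerate}
Every standardized Student law with more than two degrees of freedom satisfies the assumption.

\medskip
We will divide the rows of $A$ into two groups. A few rows contain an entry of size close to $\sqrt N$ or larger, and we compute directly how much they reduce $\delta(\cC)$. We then show that the other rows act on the reduced cone as Gaussian rows would.

The notation $\lesssim$ hides factors independent of $n$, and ``whp'' means with probability tending to one.

\subsection{The Gaussian quantities and the shift}

Let $\eta(y)$ be the maximizer of $2\ip yw-\|w\|^2-2\lambda f(w)$. Its blocks are $y_b-\lambda\bar x_b$ where $x_b\ne0$, and $(1-\lambda/\|y_b\|)_+y_b$ elsewhere. The maximum equals $\|\eta(y)\|^2$, its gradient in $y$ is $2\eta(y)$, and $\eta$ is $1$-Lipschitz. The derivative of the maximum in $\lambda$ is $-2f(\eta(y))$, so the choice of $\lambda$ gives $Ef(\eta(g))=O(1)$. Since $\ip y{\eta(y)}=\|\eta(y)\|^2+\lambda f(\eta(y))$, we get
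\begin{equation}\label{eq:eta}
E\|\eta(g)\|^2=\delta_*+O(1),\qquad E\operatorname{div}\eta(g)=E\ip g{\eta(g)}=\delta_*+O(1).
\end{equation}
Define
\begin{equation}\label{eq:sigma}
\sigma^2=2\beta\lambda^2+(1-\beta)\big[\Var\big((\chi_d-\lambda)_+^2\big)-2E(\chi_d-\lambda)_+^2\big],
\end{equation}
and let $\cC'=\{w\in\cC:\|w\|_\infty\le-\ip{\bar x}w\,N^{-1}\log N\}$. This is a closed convex cone.

\begin{lemma}\label{lem:basic}
The difference $F_\cC-\|\eta(g)\|^2$ is bounded in $L^2$. Hence $\delta(\cC)=\delta_*+O(1)$ and $(F_\cC-\delta_*)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2+2\psi)$. Moreover, $\delta(\cC)-\delta(\cC')\lesssim\sqrt N$ and $\sigma^2\ge\beta\lambda^2>0$.
\end{lemma}

\begin{proof}
Write $\eta_l$ for $\eta$ with $l$ in place of $\lambda$, and put $Q(l)=\|\eta_l(g)\|^2$. By Lagrange duality, $F_\cC=\min_{l\ge0}Q(l)$ and $\Pi_\cC g=\eta_{\hat\lambda}(g)$, where $\hat\lambda$ is the minimizer. Since $Q''\ge2k$,
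\[
|\hat\lambda-\lambda|\le\frac{|Q'(\lambda)|}{2k},\qquad 0\le Q(\lambda)-F_\cC\le\frac{Q'(\lambda)^2}{4k}.
\]
The sum $Q'(\lambda)=-2f(\eta(g))$ has $L^4$ norm $O(\sqrt n)$. This proves the $L^2$ bound. The normal limit is the classical central limit theorem for $Q(\lambda)$.

With probability $1-O(1/N)$ we have $|\hat\lambda-\lambda|\le\lambda/2$, $\|\Pi_\cC g\|_\infty\lesssim\sqrt{\log N}$ and $-\ip{\bar x}{\Pi_\cC g}\ge k\lambda/4$. Then $\Pi_\cC g\in\cC'$ and $F_\cC=F_{\cC'}$. Cauchy--Schwarz gives the bound on $\delta(\cC)-\delta(\cC')$.

Finally, let $J$ be the Jacobian of $\Pi_\cC$ at $g$, so that $0\preceq J\preceq I$. Put $U=F_\cC-\operatorname{tr}J$ and $\mu=E\Pi_\cC g$. Gaussian integration by parts gives $EU=0$, $E[F_\cC U]=2\delta(\cC)$, $EU^2=\delta(\cC)+E\operatorname{tr}J^2\le2\delta(\cC)$ and $E[(F_\cC-U)g]=\mu$. Therefore
\[
\Var F_\cC-2\delta(\cC)\ge\Var(F_\cC-U)\ge\|\mu\|^2\ge k(E\hat\lambda)^2.
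\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

For real $z$, let $\mathcal E_z\subset\R^d$ be the solid centered ellipsoid with semi-axes $\lambda/\sqrt{1+z^2},\lambda,\dots,\lambda$. With $g$ standard normal in $\R^d$, define
\begin{equation}\label{eq:Psi}
\Psi(z)=(1-\beta)\big[E\dist^2(g,\mathcal E_z)-E(\chi_d-\lambda)_+^2\big]-\frac{\beta\lambda^2}{d}\,\frac{z^2}{1+z^2},
\qquad B_N=\delta_*N\,E\,\Psi\Big(\frac a{\sqrt{\delta_*}}\Big).
\end{equation}

\begin{lemma}\label{lem:Psi}
$\Psi$ is even, bounded and nondecreasing in $|z|$. It satisfies $\Psi(0)=0$, $\Psi(z)>0$ for $z\neq0$, and $|\Psi'(z)|\lesssim\min(|z|^3,1)$.
\end{lemma}

\begin{proof}
For $u\in(-\infty,1)^d$ let $D_u=\operatorname{diag}(\sqrt{1-u_i})$. The squared distance from $g$ to the ellipsoid with semi-axes $\lambda\sqrt{1-u_i}$ is
\[
q_g(u)=\max_w\{2\ip gw-\|w\|^2-2\lambda\|D_uw\|\}=\min_{\|y\|\le1}\|g-\lambda D_uy\|^2 .
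\]
The first form is convex in $u$, because $\|D_uw\|$ is concave in $u$. On $[-\frac12,\frac12]^d$, the second form is a minimum of functions whose second derivatives are $O(1+\|g\|)$. Hence
\[
\Omega(u)=(1-\beta)Eq_g(u)+\beta\Big(d+\lambda^2-\frac{\lambda^2}d\sum_iu_i\Big)
\]
is convex and has a Lipschitz gradient on that cube. It is symmetric in the $u_i$. At $(u,\dots,u)$ it equals the function minimized in (\ref{eq:psi}), evaluated at $\lambda\sqrt{1-u}$. Thus $\nabla\Omega(0)=0$.

Now $\Psi(z)=\Omega(\frac{z^2}{1+z^2},0,\dots,0)-\Omega(0)$. This gives monotonicity and the derivative bound for $|z|\le1$. Boundedness and the bound for $|z|>1$ hold because $\Psi$ is a Lipschitz function of $(1+z^2)^{-1/2}$.

If $\Psi(z)=0$ for some $z\ne0$, then $\Omega$ is constant on the corresponding segment, so almost every $q_g$ is affine on it. This is false when $\|g\|<\lambda$ and $g\notin\mathcal E_z$, since $q_g$ then vanishes near one end of the segment and is positive at the other.
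\end{proof}

\subsection{Splitting the matrix}

Put $\vartheta=(\gamma-2)/4$. The letter $c$ denotes positive exponents that depend only on $\gamma$ and may decrease from line to line. We choose $0<\kappa\le\vartheta^2/10$ small compared with these exponents, and then $\eps>0$ small compared with $\kappa$. Last, we choose $p\in[2+2\vartheta,\gamma)$ with $\gamma-p<\eps/8$. Set
\[
W=N^{2-p/2},\qquad L=N^{1/2-\kappa},\qquad \bar m=WN^{3\kappa},\qquad t=N^{-\eps}.
\]
Then $\sqrt N\ll W\le N^{1-\vartheta}$ and $\bar m\le N^{1-\vartheta/2}$. Lemma~\ref{lem:Psi} gives $B_N\lesssim W$. Until Theorem~\ref{thm:main} we assume that $M=\delta_*+O(W)$.

We first extract a small Gaussian component. There is a variable $\xi$ with mean $0$, variance $1-t$ and $E|\xi|^p=O(1)$, such that $\xi+\sqrt t\,g_0$ is within $O(N^{-3})$ of $a$ in total variation. This is immediate in case (ii). In case (i) we follow \cite{EPRSY} and give $\xi$ the density
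\[
\varphi_t=\sum_{i=0}^{q-1}\frac{(-t/2)^i}{i!}\varphi^{(2i)}=(1+O(t))\varphi,\qquad q=\lceil3/\eps\rceil.
\]
Its mass, mean and variance are found by integration by parts. The $t$-derivative of $e^{t\partial^2/2}\varphi_t$ telescopes to a single term of $L^1$ norm $O(t^{q-1})$. Hence $\|e^{t\partial^2/2}\varphi_t-\varphi\|_1\lesssim t^q\le N^{-3}$.

We may therefore assume that $A=(\xi_{ij})+\sqrt t\,\Gamma$, with independent copies $\xi_{ij}$ of $\xi$. By the bound on $\Psi'$, replacing $a$ by $\xi$ changes $B_N$ by $O(W/\sqrt N)$.

Call row $i$ an \emph{outlier row} if $\max_j|\xi_{ij}|>L$. Let $m_0$ be the number of these rows, and let $K$ be the intersection of $\cC$ with their null space. Markov's inequality gives $m_0\le\bar m$ whp. Given the outlier rows, the other $M-m_0$ rows have i.i.d.\ entries distributed as $\xi_L+\sqrt t\,g_0$. Here $\xi_L$ is $\xi$ conditioned on $|\xi|\le L$, and
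\begin{equation}\label{eq:mom}
|E\xi_L|\lesssim L^{1-p},\qquad E|\xi_L|^3\lesssim L^{3-p},\qquad E\xi_L^4\lesssim L^{4-p}\le WN^{-\kappa}.
\end{equation}

\subsection{The outlier rows}

\begin{lemma}\label{lem:outlier}
Whp, $K$ contains a line and a vector with $f<0$, and
\[
m_0+\delta(K)=\delta_*+B_N+O(WN^{-\kappa}).
\]
In particular, $\delta(\cC)-\delta(K)\le2\bar m$ whp.
\end{lemma}

\begin{proof}
\emph{Step 1: structure of the rows.} Let $L_1=N^{1/2-\vartheta/10}<L$. Write the outlier rows as $\sqrt{\delta_*}(H+Y)$, where $\sqrt{\delta_*}H$ consists of their entries $\xi_{ij}$ with $|\xi_{ij}|>L_1$. Call a row \emph{simple} if it contains exactly one nonzero entry of $H$ and no other row of $H$ meets the block of that entry. The expected number of nonzero entries of $H$ in rows that are not simple is
\begin{equation}\label{eq:simple}
\lesssim\bar m\,(NL_1^{-p}+\bar m/N)\lesssim\bar mN^{-c}.
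\end{equation}
Let $S$ be the set of blocks met by $H$. Whp $|S|\le2\bar m$.

Condition on the set of outlier rows and on $H$. The other $\xi_{ij}$ in these rows are i.i.d., conditioned on $|\xi|\le L_1$. For any $0\preceq T\preceq I$ independent of $Y$, we claim that whp
\begin{equation}\label{eq:Y}
\Big\|YTY^{\top}-\frac{\operatorname{tr}T}{\delta_*}I\Big\|\le N^{-c},\qquad
\max_{|\mathcal J|\le N^{1-\vartheta/10}}\|Y_{\mathcal J}\|\le N^{-c},
\end{equation}
where $Y_{\mathcal J}$ is the submatrix with columns in $\mathcal J$.

To prove this, fill the positions occupied by $H$ with fresh conditioned copies. This changes $Y$ by $O_P(\sqrt{\bar m/N})$ in Frobenius norm. The matrix of means has norm $O(\sqrt NL_1^{1-p})\le N^{-c}$. Split each conditioned variable at level $N^{\vartheta/100}$ and center both parts. The upper parts have variance at most $N^{-c}$ and size $O(L_1)$, so by matrix Bernstein they contribute at most $N^{-c}$ in norm. What remains, including $\sqrt t\,\Gamma$, is $\delta_*^{-1/2}$ times a matrix of i.i.d.\ centered entries with variance $1+O(N^{-c})$ and sub-Gaussian norm $O(N^{\vartheta/100})$. For this matrix, Hanson--Wright and a net in $\R^{m_0}$ bound the first deviation by $O(N^{-c}+N^{\vartheta/50}\sqrt{\bar m/N})$. Nets and a union bound over $\mathcal J$ bound the second quantity by $O(N^{\vartheta/100-\vartheta/20}\sqrt{\log N})$. This proves (\ref{eq:Y}).

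Taking $T$ of rank one shows that $\|Yu\|\le N^{-c}\|u\|$ whp for any $u$ independent of $Y$. Call a block \emph{free} if $x_b\ne0$ and $b\notin S$. On vectors supported on free blocks, $H$ vanishes and $f$ is linear. By (\ref{eq:Y}), whp the map
\begin{equation}\label{eq:free}
u\mapsto\big(Yu,\ f(u)/\sqrt N\big)
\end{equation}
on these vectors has a right inverse of norm $O(1)$. It also has a nontrivial kernel. Hence $K$ contains a line and a vector with $f<0$.

\emph{Step 2: reduction to local problems.} Let $g$ be independent of $A$. Put $\zeta=Y\eta(g)_{S^c}$, where the subscript means that the blocks in $S$ are set to zero. Define
\[
\cM=\min_{\theta\in\R^{m_0}}\big\{\|\eta(g+H^\top\theta)\|^2-\|\eta(g)\|^2+2\ip\zeta\theta+\|\theta\|^2\big\}.
\]
Let $\theta$ be the minimizer, $y=g+H^\top\theta$ and $v=Y^\top\theta$. Stationarity and comparison with $\theta=0$ give
\begin{equation}\label{eq:stat}
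H\eta(y)+\zeta+\theta=0,\qquad
\|\eta(y)_S\|^2+\|\theta+\zeta\|^2\le\|\eta(g)_S\|^2+\|\zeta\|^2=O_P(\bar m).
\end{equation}
In particular $\|\theta\|^2$ and $\|v\|^2$ are $O_P(\bar m)$.

Call a block bad if it lies in $S$, if $\|v_b\|>N^{-\vartheta/8}$, or if $|\|g_b\|-\lambda|\le2N^{-\vartheta/8}$. There are $O_P(N^{1-\vartheta/8})$ bad blocks. By (\ref{eq:Y}), the restriction of $v$ to them has norm $O_P(N^{-c}\sqrt{\bar m})$. On every other block, $\eta$ and $f\circ\eta$ have bounded second derivatives along the segment from $g_b$ to $g_b+v_b$. Let $J$ be the Jacobian of $\eta$ at $g$. Uniformly in $\tau\in[0,1]$,
\[
\|\eta(g+\tau v)-\eta(g)-\tau Jv\|=O_P(N^{-c}\sqrt{\bar m}).
\]
Also $\operatorname{tr}J=\delta_*+O_P(\sqrt N)$ by (\ref{eq:eta}), so $\|YJY^\top-I\|\le N^{-c}$ whp.

Let $\tilde w$ equal $\eta(y)$ on $S$ and $\eta(g+v)$ off $S$. The last two estimates, with (\ref{eq:Y}) and (\ref{eq:stat}), give
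\begin{align*}
\|(H+Y)\tilde w\|&=\|Y\tilde w-\zeta-\theta\|=O_P(N^{-c}\sqrt{\bar m}),\\
\|\eta(y+v)\|^2&=\|\eta(y)\|^2+2\ip\zeta\theta+\ip v{Jv}+O_P(N^{-c}\bar m)
=\|\eta(g)\|^2+\cM+O_P(N^{-c}\bar m).
\end{align*}
The same blockwise expansion gives
\[
f(\tilde w)=f(\eta(g))+\ip{Y\nabla(f\circ\eta)(g)}\theta+O_P(N^{-c}\sqrt{N\bar m})=O_P(N^{-c}\sqrt{N\bar m}).
\]

For $w\in K$ we have $(H+Y)w=0$ and $f(w)\le0$. Therefore
\begin{equation}\label{eq:weak}
2\ip gw-\|w\|^2\le2\ip{y+v}w-\|w\|^2-2\lambda f(w)\le\|\eta(y+v)\|^2 .
\end{equation}
Conversely, by (\ref{eq:free}) there is a $u$ supported on free blocks, with $\|u\|^2=O_P(N^{-c}\bar m)$, such that $w=\tilde w+u$ satisfies $(H+Y)w=0$ and $f(w)=0$. For this $w$ the first inequality in (\ref{eq:weak}) is an equality, and the second loses at most $\|v_S\|^2+\|u\|^2$. By Lemma~\ref{lem:basic}, $F_K-F_\cC=\cM+O_P(N^{-c}\bar m)$.

Since $\cM=O_P(\bar m)$, inequality (\ref{eq:nested}) forces $\delta(\cC)-\delta(K)=O_P(\bar m)$. Applying it again gives
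\begin{equation}\label{eq:deltaM}
\delta(K)=\delta_*+\cM+O_P(N^{-c}\bar m).
\end{equation}

\emph{Step 3: evaluation of $\cM$.} The minimization splits into one problem for each simple row and one for all the other rows. The value of the latter lies between $-\sum\zeta_i^2-\sum\|\eta_b(g_b)\|^2$ and $0$, where the sums run over the rows and blocks involved. By (\ref{eq:simple}) it is $O_P(N^{-c}\bar m)$.

A simple row $i$ whose entry $z=H_{ij}$ lies in block $b$ contributes
\[
\ell_j(z,\zeta_i)=\min_\tau\big\{\|\eta_b(g_b+z\tau e_j)\|^2-\|\eta_b(g_b)\|^2+2\zeta_i\tau+\tau^2\big\}.
\]
Uniformly in $z$, we have $|\ell_j|\le\zeta_i^2+\|\eta_b(g_b)\|^2$ and $|\partial\ell_j/\partial\zeta_i|\le4|\zeta_i|+2\|\eta_b(g_b)\|$.

Given $H$ and $g$, the $\zeta_i$ are independent weighted sums of i.i.d.\ variables. Whp they have mean $O(N^{-c})$, variance $1+O(N^{-c})$, bounded $p$-th moments, and Lyapunov ratio $O(N^{1-p/2})$. By Berry--Esseen and the moment bound, their quantile couplings with independent standard normals $h_i$ have $L^2$ error $O(N^{-c})$. So replacing every $\zeta_i$ by $h_i$ costs $O_P(N^{-c}\bar m)$. The resulting terms are independent given $H$ and have bounded variances. Replacing them by their means costs $O_P(\sqrt{\bar m})$.

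Let $f_b$ be the part of $f$ on block $b$. Exchanging the minimum over $\tau$ with the maximum that defines $\|\eta_b\|^2$, we find
\[
\Psi_j(z):=1+E\ell_j(z,h_i)=E\max_{w\in\R^d}\big\{2\ip{g_b-zh_ie_j}w-\|w\|^2-z^2w_j^2-2\lambda f_b(w)\big\}-E\|\eta_b(g_b)\|^2 .
\]
Rescale $w_j$ by $\sqrt{1+z^2}$; the noise is then standard normal again. The expected maximum equals $E\dist^2(g,\mathcal E_z)$ if $x_b=0$. It equals $d+\lambda^2-\lambda^2\bar x_j^2z^2/(1+z^2)$ otherwise. Thus the $\Psi_j$ are bounded, and their average over $j$ is $\Psi+O(1/n)$. By (\ref{eq:simple}) and Chebyshev's inequality, up to errors $O_P(N^{-c}\bar m)$,
\[
m_0+\cM\ \approx\ \sum_{i\le M}\sum_{j\le N}\Psi_j(\xi_{ij}/\sqrt{\delta_*})1_{\{|\xi_{ij}|>L\}}\ \approx\ MN\,E\big[\Psi(\xi/\sqrt{\delta_*});\,|\xi|>L\big].
\]
Since $\Psi(z)\lesssim z^4$, dropping the restriction $|\xi|>L$ costs $O(WN^{-\kappa})$ by (\ref{eq:mom}). Replacing $M$ by $\delta_*$ costs $O(W^2/N)$. With $4\kappa<c$, the lemma follows from (\ref{eq:deltaM}).
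\end{proof}

\subsection{The remaining rows}

In this subsection $K\subset\cC$ is any deterministic closed convex cone that contains a line and a vector with $f<0$, and satisfies $\delta(\cC)-\delta(K)\le2\bar m$. We take $m=\delta(K)+O(W)$ rows with entries distributed as $\xi_L+\sqrt t\,g_0$. Set
\begin{equation}\label{eq:rs}
v=E\xi_L^2,\qquad r^2=\frac{mt}{t+v},\qquad s=\frac1{r\sqrt t}\asymp N^{-1/2+\eps},\qquad\text{so that}\quad r^2(1+s^2vr^2)=m .
\end{equation}
Multiplied by $s$, these rows form the matrix $X+\Gamma/r$, where $X$ has i.i.d.\ entries distributed as $s\xi_L$. We call the rows of $X$ \emph{model rows}. \emph{Gaussian rows} will have i.i.d.\ $\mathcal N(0,s^2v)$ entries, and $X_0$ is a matrix of $m$ Gaussian rows. We write $U\prec U'$ for $U\lesssim N^{C\eps}U'$ with an absolute constant $C$.

For a matrix $X$ and $\rho\in[1,2]^2$, define
\begin{equation}\label{eq:V}
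V_{K,\rho}(X)=\max_{w\in K}\min_\nu\big\{2\ip gw-2\ip h\nu+2\ip\nu{Xw}-\rho_1\|w\|^2+\rho_2\|\nu\|^2\big\},\qquad G_{K,\rho}=E_{g,h}V_{K,\rho}.
\end{equation}
We omit $\rho$ when it is $(1,1)$. The optimality conditions are strongly monotone with modulus one. The saddle point $(w,\nu)$ is therefore a $1$-Lipschitz function of $(g,h)$ that vanishes at the origin. In particular $\mu_{K,\rho}(X)=E_{g,h}w$ has norm $O(\sqrt N)$. For $\rho=(1,1)$ the conditions read
\begin{equation}\label{eq:kkt}
w=\Pi_K(g+X^\top\nu),\qquad \nu=h-Xw .
\end{equation}
We will show that the sign of $G_K(X)$ decides between success and failure. We begin with its law for Gaussian rows.

\begin{lemma}\label{lem:gauss}
For any closed convex cone $K'$ and any number $m'$ of Gaussian rows, $EG_{K'}=\delta(K')-m'$. Moreover,
\[
\big(G_K(X_0)-\delta(K)+m\big)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2).
\]
At the saddle point of $V_K(X_0)$, both $\|w\|^2-r^2$ and $\|\nu\|^2-r^2$ have $L^2$ norm $\prec W$.
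\end{lemma}

\begin{proof}
Minimizing over $\nu$ shows that $V_{K'}(X_0)+\|h\|^2$ is the squared norm of the projection of $(g,h)$ onto $\{(w,X_0w):w\in K'\}$. This cone is isometric to $TK'$, where $T=(I+X_0^\top X_0)^{1/2}$. By rotation invariance, $T^{-1}$ maps an independent uniform subspace to a uniform subspace. Theorem~\ref{thm:crofton} therefore gives $Ev_i(TK')=v_i(K')$, the case of a subspace being trivial. (This invariance is known; see \cite{ALW}.) Hence, for any number of rows,
\begin{equation}\label{eq:law}
V_{K'}(X_0)+\|h\|^2\ \overset{\rm law}{=}\ F_{K'} ,
\end{equation}
which gives the mean.

Put $U=\ip\nu{X_0w}$. The mean just computed does not depend on $s$, so differentiating in $s$ gives $EU=0$. From (\ref{eq:kkt}),
\[
\|w\|^2=\ip gw+U,\qquad\|\nu\|^2=\ip h\nu-U,\qquad V_K=\ip gw-\ip h\nu .
\]
Thus $\alpha_1=E\|w\|^2=E\ip gw$ and $\alpha_2=E\|\nu\|^2=E\ip h\nu$ differ by $\delta(K)-m=O(W)$.

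By (\ref{eq:kkt}), differentiation in the $(i,j)$ entry of the matrix acts on the saddle point as $\nu_i\partial_{g_j}-w_j\partial_{h_i}$, almost everywhere. The Poincar\'e inequality then shows that $\ip gw$, $\ip h\nu$, $\|w\|^2$ and $\|\nu\|^2$ have variances $\prec N$. We integrate by parts in $X_0$ and then in $g$. Since the Jacobian in $(g,h)$ has norm at most one,
\[
m-\alpha_2=E\ip h{X_0w}=s^2v\big(E[\ip h\nu\operatorname{div}_gw]+O(N)\big)=s^2v\big(E[\ip h\nu\ip gw]+O(N)\big).
\]
Hence $|\alpha_2(1+s^2v\alpha_2)-m|\prec W$. Comparison with (\ref{eq:rs}) gives $|\alpha_i-r^2|\prec W$ for $i=1,2$, and the last assertion follows.

Now $E(V_K-G_K)^2\le4(\alpha_1+\alpha_2)=o(N)$. By (\ref{eq:nested}) and Lemma~\ref{lem:basic}, $(F_K-\delta(K))/\sqrt n\Rightarrow\mathcal N(0,\sigma^2+2\psi)$. The variable $(\|h\|^2-m)/\sqrt n$ tends in law to $\mathcal N(0,2\psi)$ and is independent of $G_K(X_0)$. Dividing characteristic functions in (\ref{eq:law}) gives the normal limit.
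\end{proof}

The value $V_{K,\rho}$ need not be twice differentiable in the matrix. The next lemma shows that its mean $G_{K,\rho}$ is nevertheless smooth in each row. This is what allows a fourth-order replacement argument.

\begin{lemma}\label{lem:smooth}
Fix any closed convex cone $K'$, any $\rho\in[1,2]^2$ and any matrix $X'$, and let $\mu=\mu_{K',\rho}(X')$. Let $G(u)$ be the value of $G_{K',\rho}$ after the row $u\in\R^N$ is appended to $X'$. Put $R(u)=1+\|u\|+|\ip u\mu|$. Then $G$ is even and smooth, and
\[
|G(u)-G(0)|\le CR(u)^2,\qquad
|\partial_{j_1}\cdots\partial_{j_q}G(u)|\le C_qR(u)^{2q+2}\prod_{i=1}^q(1+|\mu_{j_i}|).
\]
\end{lemma}

\begin{proof}
For fixed $h$, let $\phi(y)$ be the value (\ref{eq:V}) for $X'$ with $y$ in place of $g$. It is convex, with gradient $2w(y)$. After the row is appended, the value is
\[
\min_\tau\{\phi(g+\tau u)+\rho_2\tau^2-2h_0\tau\},
\]
where $h_0$ is the new coordinate of $h$. Evenness follows from the symmetry of $h_0$. Integrating the derivative in $\tau$ from $0$ to the minimizer, we can write this value as
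\begin{equation}\label{eq:linear}
\phi(g)-2\int_\R\Big(\operatorname{sgn}(\tau)\big[h_0-\ip u{w(g+\tau u)}-\rho_2\tau\big]\Big)_+d\tau .
\end{equation}
Let $Z=h_0-\ip u{w(g)}$. By convexity of $\phi$, the integrand is at most $|Z|$ and vanishes for $|\tau|>|Z|$. Gaussian concentration gives $\|Z\|_{L^q}\le C_qR(u)$ and $\|w_j(g)\|_{L^q}\le|\mu_j|+C_q$. The first bound follows.

Take expectations in (\ref{eq:linear}). For each $\tau$, substitute $y=g+\tau u$ and $z=h_0-\ip u{w(y)}$. The integrand becomes $(\operatorname{sgn}(\tau)[z-\rho_2\tau])_+$, and $u$ now appears only in the density, which is proportional to
\[
\exp\big(-\tfrac12\|y-\tau u\|^2-\tfrac12(z+\ip u{w(y)})^2\big).
\]
The exponent is quadratic in $u$. Its first derivatives are $\tau g_j-h_0w_j(y)$, and its second derivatives are $-\tau^21_{\{j=l\}}-w_j(y)w_l(y)$. A derivative of the density is therefore at most the density times
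\[
C_q\prod_{i=1}^q\big[|\tau|(1+|g_{j_i}|)+(1+|h_0|)|w_{j_i}(y)|\big].
\]
Return to the original variables. Use $|\tau|\le|Z|$, $|w_j(y)|\le|w_j(g)|+|Z|\|u\|$ and H\"older's inequality. This gives the second bound. It is locally uniform in $u$, which also justifies differentiating under the integral, by Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:row}
Let $\mu^1,\mu^2,\mu^3\in\R^N$ have norms $O(\sqrt N)$. Put
\[
\Lambda_j=1+\sum_l|\mu^l_j|,\qquad R(u)=1+\|u\|+\sum_l|\ip u{\mu^l}|,\qquad D=\sum_{j:\,\Lambda_j>N^\eps}\Lambda_j^2 .
\]
Let $\cG$ be even and smooth, with $|\cG(u)-\cG(0)|\lesssim R(u)^2$ and $|\partial_{j_1}\cdots\partial_{j_q}\cG|\lesssim R^C\prod_i\Lambda_{j_i}$ for $1\le q\le7$. For a model row $u$ and a Gaussian row $u'$,
\[
|E\cG(u)-E\cG(u')|\prec WN^{-1-\kappa}+(D/N)^{p/2}.
\]
\end{lemma}

\begin{proof}
Let $\pi=\sum_{\Lambda_j>N^\eps}(s\Lambda_j)^p$. Then $\pi\prec(D/N)^{p/2}\lesssim1$. Put $\tilde u_j=u_j1_{\{\Lambda_j|u_j|\le1\}}$. Since $sLN^\eps\le1$, this changes only coordinates with $\Lambda_j>N^\eps$. Define
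\[
e_q=\sum_j\Lambda_j^q\,|E\tilde u_j^q-E(u_j')^q|\quad(q=1,2,3),\qquad e_4=\sum_j\Lambda_j^4\big(E\tilde u_j^4+E(u_j')^4\big).
\]
By (\ref{eq:mom}) and the bounded $p$-th moment,
\begin{equation}\label{eq:e}
e_2\lesssim\pi,\qquad e_4\prec\pi+WN^{-1-\kappa},\qquad e_1+e_3\prec\pi+N^{1-p/2+2\kappa}.
\end{equation}
A \emph{hybrid} is a vector each of whose coordinates is taken from $\tilde u$, taken from $u'$, or set to zero. By Rosenthal's inequality and $e_1\prec1$, every fixed moment of $R$ at a hybrid is $\prec1$.

First we bound the cost of truncation. Let $\Sigma=\sum_j\Lambda_j|u_j-\tilde u_j|$. Then $R(u)\le R(\tilde u)+\Sigma$ and $E\Sigma^2\lesssim\pi+\pi^2$. A union bound over the changed coordinate gives $E[R(\tilde u)^2;u\ne\tilde u]\prec\pi$. Hence $E|\cG(u)-\cG(\tilde u)|\prec\pi$.

Next replace $\tilde u_j$ by $u'_j$, one coordinate at a time, and expand to third order around the hybrid $u^{[j]}$ whose $j$-th coordinate is zero. The second-order terms and the remainders total $\prec e_2+e_4$. The terms of order $q=1,3$ contain the factor $E\partial_j^q\cG(u^{[j]})$. The function $\partial_j^q\cG$ is odd, so this factor would vanish if all the other coordinates were Gaussian. Applying the same replacement to $\partial_j^q\cG$ gives
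\[
|E\partial_j^q\cG(u^{[j]})|\prec\Lambda_j^q(e_1+e_2+e_3+e_4).
\]
The total error is thus $\prec\pi+e_2+e_4+(e_1+e_3)^2$. Now use (\ref{eq:e}) and $N^{2-p+4\kappa}\le WN^{-1-\kappa}$.
\end{proof}

To apply Lemma~\ref{lem:row} we need $D$ to be small. We obtain this by comparing with the cone $\cC'$, whose vectors have no large coordinates. Define
\[
\cD(X)=2G_\cC(X)-G_K(X)-G_{\cC'}(X),\qquad D_*=WN^{4\kappa}.
\]
Strong concavity in $w$ and Jensen's inequality give $\|\mu_\cC-\mu_K\|^2+\|\mu_\cC-\mu_{\cC'}\|^2\le\cD$. The definition of $\cC'$ gives $\|\mu_{\cC'}\|_\infty\lesssim\log N$. For the three vectors $\mu_\cC,\mu_K,\mu_{\cC'}$ we therefore have
\begin{equation}\label{eq:D}
D\lesssim\cD .
\end{equation}
Since $D_*\le N^{1-\vartheta/2}$ and $10\kappa\le\vartheta^2$, we also have
\begin{equation}\label{eq:Dstar}
N(D_*/N)^{p/2}\le D_*N^{-\vartheta^2/2}\le WN^{-\kappa}.
\end{equation}

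\begin{lemma}\label{lem:deloc}
For large $N$, every matrix $X'$ with at most $m$ independent rows, each a model row or a Gaussian row, satisfies $E\cD(X')^2\le D_*^2$.
\end{lemma}

\begin{proof}
We use induction on the number of model rows. Replace these rows by Gaussian rows one at a time, conditioning on the other rows and applying Lemmas~\ref{lem:smooth} and~\ref{lem:row} to $\cD$. The other rows always include fewer model rows than $X'$ does. By (\ref{eq:D}), the induction hypothesis and (\ref{eq:Dstar}), the total change in the mean is $\prec WN^{-\kappa}$. For Gaussian rows, Lemmas~\ref{lem:basic} and~\ref{lem:gauss} give the mean $2\delta(\cC)-\delta(K)-\delta(\cC')\lesssim\bar m$. So $E\cD(X')\lesssim\bar m=o(D_*)$.

By Efron--Stein and Lemma~\ref{lem:smooth}, $\Var\cD(X')\lesssim\sum_iER_i^4$. Here $R_i$ is $R$ evaluated at row $i$, with the vectors $\mu$ computed from the other rows. For a Gaussian row, $ER_i^4\prec1$. For a model row, (\ref{eq:mom}) and the induction hypothesis give
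\[
ER_i^4\prec1+s^4W\,E\sum_j\Lambda_j^4\prec1+WD_*^2/N^2 .
\]
Hence $\Var\cD(X')\prec N+D_*^2W/N$, which is $o(D_*^2)$ for our choice of $\eps$. None of the implied constants depends on the number of model rows, so the induction closes.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Delta=WN^{-\kappa/2}$. Uniformly in $u$,
\[
P(G_K(X_0)\le u-\Delta)-o(1)\le P(G_K(X)\le u)\le P(G_K(X_0)\le u+\Delta)+o(1).
\]
Moreover, $V_K(X)=G_K(X)+O_P(r)$. Whp the saddle point of $V_K(X)$ satisfies $(\|w\|-r)^2+(\|\nu\|-r)^2\prec\Delta$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{\Delta/N}$, and let $\rho$ be $(1+\omega,1)$ or $(1,1+\omega)$. Passing from $(1,1)$ to $\rho$ moves the saddle point by at most $\omega\|(g,h)\|$. Thus $\|\mu_{K,\rho}-\mu_K\|^2\lesssim\Delta$, and for this pair of vectors $D\lesssim\cD+\Delta$.

Let $\Upsilon$ be a fixed smooth function with bounded derivatives, and let $\tilde G$ be $G_K$ or $G_{K,\rho}-G_K$. By Lemma~\ref{lem:smooth} and the chain rule, $\Delta\,\Upsilon((\tilde G-u)/\Delta)$ satisfies the hypotheses of Lemma~\ref{lem:row} as a function of any one row. Replacing the rows one at a time, and using Lemma~\ref{lem:deloc} and (\ref{eq:Dstar}), we get
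\begin{equation}\label{eq:transfer}
\Big|E\Upsilon\Big(\frac{\tilde G(X)-u}\Delta\Big)-E\Upsilon\Big(\frac{\tilde G(X_0)-u}\Delta\Big)\Big|\prec N^{-\kappa/2}.
\end{equation}
Taking $\Upsilon$ to be a smooth step function proves the first claim.

For $\rho=(1+\omega,1)$ and every matrix, the bound on the movement of the saddle point gives
\[
G_{K,\rho}-G_K=-\omega E_{g,h}\|w\|^2+O(\Delta).
\]
Since $\omega W\le\Delta N^{-c}$, Lemma~\ref{lem:gauss} shows that $G_{K,\rho}-G_K=-\omega r^2+O(\Delta)$ whp for $X_0$. By (\ref{eq:transfer}) the same holds whp for $X$. Hence whp
\[
E_{g,h}\|w\|^2=r^2+O(\sqrt{\Delta N}).
\]
The other choice of $\rho$ gives the same estimate for $\nu$. The last claim follows because $r^2\asymp N^{1-\eps}$, while $\|w\|$ and $\|\nu\|$ have variance at most one given $X$. Finally, whp $\Var_{g,h}V_K\le4E_{g,h}(\|w\|^2+\|\nu\|^2)\lesssim r^2$.
\end{proof}

We can now use the Gaussian component $\Gamma/r$. Gordon's inequality has an inherent error of order $r$. Because $t$ is small, $r=o(\sqrt N)$, so this error does not blur the window.

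\begin{lemma}\label{lem:decide}
Let $\Delta'=WN^{-\eps/4}$ and $A'=X+\Gamma/r$. Then
\begin{align*}
P\big(K\cap\ker A'=\{0\}\big)&\ge P\big(G_K(X_0)\le-\Delta'\big)-o(1),\\
P\big(f(w)<0\text{ for some }w\in K\cap\ker A'\big)&\ge P\big(G_K(X_0)\ge\Delta'\big)-o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $(w^*,\nu^*)$ be the saddle point of $V=V_K(X)$. For $w\in K$ put $\nu(w)=h-Xw$. Optimality of $w^*$ gives
\[
2\ip gw-\|w\|^2-\|\nu(w)\|^2\le V-\|w-w^*\|^2-\|\nu(w)-\nu^*\|^2 .
\]
Add $(\|\nu(w)\|-r)^2$ to both sides. Use $\|\nu(w)-\nu^*\|\le\|X\|\|w-w^*\|$ and the triangle inequality, and maximize over the value of $\|\nu(w)-\nu^*\|$. For $\|w\|=r$ this yields
\begin{equation}\label{eq:primal}
2\ip gw-2r\|h-Xw\|\le V+(1+\|X\|^2)(\|\nu^*\|-r)^2 .
\end{equation}
Dually, put $w(\nu)=\Pi_K(g+X^\top\nu)$. Since $\|\Pi_K(\cdot)\|^2$ is convex with a $2$-Lipschitz gradient,
\[
\|w(\nu)\|^2+\|\nu\|^2-2\ip h\nu\ge V+\|\nu-\nu^*\|^2+\|w(\nu)-w^*\|^2 .
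\]
For $\|\nu\|=r$ the same computation yields
\begin{equation}\label{eq:dual}
2r\|w(\nu)\|-2\ip h\nu\ge V-(1+\|X\|^2)(\|w^*\|-r)^2 .
\end{equation}
Because $K$ contains a line, $r\|w(\nu)\|$ equals the maximum of $\ip{g+X^\top\nu}w$ over $w\in K$ with $\|w\|=r$. This holds even when $w(\nu)=0$.

Matrix Bernstein and (\ref{eq:mom}) give $\|X\|\prec1$ whp. By Lemma~\ref{lem:transfer}, the correction terms in (\ref{eq:primal}) and (\ref{eq:dual}) are $o_P(\Delta')$, and so is $V-G_K(X)$. Also $r$ and $\Delta$ are $o(\Delta')$.

Apply Theorem~\ref{thm:gordon} conditionally on $X$, with $S_1=\{w\in K:\|w\|=r\}$, $S_2=\{\nu:\|\nu\|=r\}$ and level $\Delta'/4$. The signs of $g$, $h$ and $\Gamma$ can be reversed freely. By (\ref{eq:primal}) and Lemma~\ref{lem:transfer}, $\min_{w\in S_1}\|A'w\|>0$ with probability at least $P(G_K(X_0)\le-\Delta')-o(1)$. This is the first claim.

Similarly, by (\ref{eq:dual}), $\min_{\nu\in S_2}\max_{w\in S_1}\ip\nu{A'w}>0$ with probability at least $P(G_K(X_0)\ge\Delta')-o(1)$. On this event the convex cone $A'K$ lies in no half-space, so it is all of $\R^m$. Take $w^0\in K$ with $f(w^0)<0$, and then $w^1\in K$ with $A'w^1=-A'w^0$. Their sum lies in $K\cap\ker A'$, and $f(w^0+w^1)\le f(w^0)+f(w^1)<0$.
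\end{proof}

\subsection{The threshold}

Combining the two groups of rows gives the main result.

\begin{theorem}[Weak threshold under heavy tails]\label{thm:main}
Fix $d\ge1$ and $\beta\in(0,1)$, and let $N=dn\to\infty$. Let $x$ have $\lfloor\beta n\rfloor$ nonzero blocks, with arbitrary deterministic locations and values. Let the $M\times N$ matrix $A$ satisfy Assumption~A. Define $\psi$, $\sigma$, $\Psi$ and $B_N$ by (\ref{eq:psi}), (\ref{eq:sigma}) and (\ref{eq:Psi}), and let $\Phi$ be the standard normal distribution function.
\begin{enumerate}
\item Suppose that $\gamma=3$, that is, all moments of order below three are finite. If $z\in\R$ and
\[
M=n\psi+B_N+z\sigma\sqrt n+o(\sqrt n),
\]
then (\ref{eq:l2l1}) succeeds with probability tending to $\Phi(z)$ and fails with probability tending to $1-\Phi(z)$.

\item Suppose that $2<\gamma<3$. There is $c_\gamma>0$ such that (\ref{eq:l2l1}) succeeds whp if $M\ge n\psi+B_N+N^{2-\gamma/2-c_\gamma}$, and fails whp if $M\le n\psi+B_N-N^{2-\gamma/2-c_\gamma}$.

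\item If $P(|a|>u)\sim c_0u^{-\gamma}$ with $c_0>0$ and $2<\gamma\le3$, then
\[
B_N\sim c_0\Big(\frac\psi d\Big)^{1-\gamma/2}\Big(\int_0^\infty\Psi'(z)z^{-\gamma}dz\Big)N^{2-\gamma/2},
\]
and the integral is finite and strictly positive.

\item The success probability at $M=\lfloor n\psi+z\sigma\sqrt n\rfloor$ tends to its Gaussian value $\Phi(z)$ for every $z\in\R$ if and only if
\[
\lim_{u\to\infty}u^3P(|a|>u)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Adding rows preserves success, and deleting rows preserves failure. So it is enough to consider $M=\delta_*+O(W)$.

Condition on the outlier rows. By Lemma~\ref{lem:outlier}, whp the cone $K$ and the number $m=M-m_0$ meet the requirements of the preceding subsection, and
\[
\delta(K)-m=\delta_*+B_N-M+O(WN^{-\kappa}).
\]
That subsection applies to every deterministic sequence of such pairs $(K,m)$, so its conclusions hold uniformly over them. Theorem~\ref{thm:null} and Lemmas~\ref{lem:gauss} and~\ref{lem:decide} give
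\begin{align*}
P(\text{success})&\ge\Phi\Big(\frac{M-\delta_*-B_N-2\Delta'}{\sigma\sqrt n}\Big)-o(1),\\
P(\text{failure})&\ge1-\Phi\Big(\frac{M-\delta_*-B_N+2\Delta'}{\sigma\sqrt n}\Big)-o(1).
\end{align*}
Our choice of $p$ gives $\Delta'=o(N^{2-\gamma/2-\eps/8})$. This proves part 1. It also proves part 2, with $c_\gamma=\min\{\eps/8,(3-\gamma)/4\}$.

For part 3, write $B_N=\delta_*N\int_0^\infty\Psi'(z)P(|a|>z\sqrt{\delta_*})\,dz$. Then apply Lemma~\ref{lem:Psi} and dominated convergence.

For part 4, Lemma~\ref{lem:Psi} gives
\begin{equation}\label{eq:sandwich}
N^2P(|a|>\sqrt N)\lesssim B_N\lesssim E\min(a^4,N^2)=4\int_0^{\sqrt N}u^3P(|a|>u)\,du .
\end{equation}
If $u^3P(|a|>u)\to0$, then $\gamma=3$ and $B_N=o(\sqrt N)$. Part 1 gives the Gaussian limit.

Conversely, suppose that the Gaussian limit holds. If $\gamma<3$, then $P(|a|>u)\ge u^{-\gamma-c_\gamma}$ for arbitrarily large $u$, since otherwise a moment of order above $\gamma$ would be finite. By (\ref{eq:sandwich}) and monotonicity of the tail, $B_N\gtrsim N^{2-\gamma/2-c_\gamma/2}$ along a subsequence. Along it, part 2 shows that the success probability at $z=0$ tends to $0$ rather than $1/2$. So $\gamma=3$. Part 1 and monotonicity in $M$ now force $B_N=o(\sqrt N)$. By (\ref{eq:sandwich}), $u^3P(|a|>u)\to0$ along $u=\sqrt{dn}$, and hence along all $u$.
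\end{proof}

For example, take Student entries with $q$ degrees of freedom. For $q>3$ the whole window is Gaussian, although the fourth moment is infinite when $q\le4$. For $q=3$ the profile is translated by a positive multiple of $\sqrt N$, given by part 3 with $c_0=4/(3\pi)$. For $2<q<3$ the program fails whp throughout the Gaussian window, and it needs of the order of $N^{2-q/2}$ additional equations.

\section{Discussion}\label{sec:disc}

We studied the recovery of block-sparse vectors by $\ell_2/\ell_1$-optimization when the matrix has heavy-tailed entries. Under Assumption~A, the threshold $n\psi$ of \cite{Sto13} remains the leading term. Theorem~\ref{thm:main} supplies the heavy-tail correction $B_N$ and says exactly when it is visible on the scale of the Gaussian window.

The formula has a simple reading. An entry of size $z\sqrt M$ acts as if its column had been multiplied by $\sqrt{1+z^2}$. On average the first-order effect of such a rescaling cancels, because $\lambda$ is optimal in (\ref{eq:psi}). The remainder is positive by convexity, so the shift always increases the number of equations needed. Its size is governed by the number of entries of order $\sqrt N$, which is about $N^2P(|a|>\sqrt N)$. This count reaches $\sqrt N$ at tail index three.

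Several questions remain open. The smoothness in Assumption~A is used only to extract a Gaussian component of variance $N^{-\eps}$. We expect that it can be dropped, but we have not proved this. For $\gamma<3$ we obtain the leading term of the shift and not the fluctuations around it. Finally, our statements concern limits of probabilities, and we do not claim the exponential bounds that \cite{Sto13} provides for Gaussian matrices away from the threshold.

\begin{thebibliography}{99}\small
\bibitem{ASH} E. Abbasi, F. Salehi and B. Hassibi. Universality in learning from linear measurements. arXiv:1906.08396.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{ALW} D. Amelunxen, M. Lotz and J. Walvin. Effective condition number bounds for convex regularization. \emph{IEEE Trans. Inform. Theory} 66, 2020.
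\bibitem{BLX} Z. Bao, J. Lee and X. Xu. Phase transition for the smallest eigenvalue of covariance matrices. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{Cha} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
\bibitem{Don} D. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.} 35, 2006.
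\bibitem{DT} D. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. arXiv:0906.2530.
\bibitem{EPRSY} L. Erd\H{o}s, S. P\'ech\'e, J. Ram\'irez, B. Schlein and H.-T. Yau. Bulk universality for Wigner matrices. \emph{Comm. Pure Appl. Math.} 63, 2010.
\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem{Kab} Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126.
\bibitem{LY} J. O. Lee and J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163, 2014.
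\bibitem{MT} M. McCoy and J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 2014.
\bibitem{OT} S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7, 2018.
\bibitem{Sto09} M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv preprint, 2009.
\bibitem{Sto13} M. Stojnic. Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds. arXiv preprint, 2013.
\bibitem{SPH} M. Stojnic, F. Parvaresh and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. \emph{IEEE Trans. Signal Process.} 57, 2009.
\end{thebibliography}

\end{document}
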